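\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}
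\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A polynomial separation method for switched M-matrix systems with
application to the Clarke subdifferential in optimal control of variational
inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trust-region method of Christof, De los Reyes and Meyer for the optimal
control of variational inequalities of the second kind builds its non-smooth
model from one adjoint state per subset of the possibly biactive indices. We
show that this enumeration is unnecessary if the system matrix is an M-matrix,
although generically none of the exponentially many adjoint states is
redundant. We describe a lifting of their convex hull by explicit linear
inequalities and separate these in cubic time. Consequently the model, its
stationarity measure and the Clarke subgradient of minimal norm can be computed
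exactly in polynomial time, without sign conditions on the data. The same
method solves discrete Dirichlet shape optimization with sign-changing source,
sign-changing linear cost and a volume penalty. With a single pair of positive
off-diagonal entries, testing Clarke stationarity becomes NP-complete.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When the solution operator of a variational inequality (VI) is inserted into a
smooth objective, the subdifferential of the reduced function is a
combinatorial object. Every biactive index may be treated as active or as
inactive, and every such choice has its own adjoint state. In discretized
control problems the biactive set can cover a substantial part of the grid, so
these choices cannot be listed.

For VIs of the second kind, Christof, De los Reyes and Meyer \cite{CDM} proved
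that each subset of the biactive set does produce a Bouligand subgradient, and
they derived a trust-region model from this characterization. Whenever their
method uses the model, it solves $2^{|\cP|}$ adjoint equations, where $\cP$ is
the set of possibly biactive indices, and it imposes as many constraints in the
subproblem \cite[Algorithm~4.12]{CDM}. We ask whether \emph{the same model} can
be computed without this enumeration.

General complexity theory gives little reason to expect so. Testing Clarke
stationarity is NP-hard already for piecewise affine functions \cite{TianSo};
see also \cite{Bolte,Ye}. However, the matrices in the experiments of
\cite{CDM}, a positive scalar and the five-point Laplacian, are M-matrices.
Evaluating the model is then the case $c=0$ of the problem
\begin{equation}\label{eq:intro}
 \min_{\Omega}\ \dual{d}{p^\Omega}+\sum_{i\in\Omega}c_i ,
\end{equation}
where $p^\Omega$ solves $Ap=b$ on the index set $\Omega$ and vanishes outside
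it. With $c\ge0$, this is a discrete, penalized analogue of the shape
optimization problem with sign-changing data in \cite{BV}.

Several special cases of \eqref{eq:intro} are known to be tractable. If $c=0$
and $b\ge0$, the $p^\Omega$ are the vertices of the Leontief polytope
$\{p\ge0: Ap\le b\}$, cf.~\cite{Veinott}. If $c=0$ and $d\le0$, it suffices to
solve one linear complementarity problem \cite{Chandra}. For symmetric $A$,
Atamt\"urk and G\'omez \cite{AG} showed that the entries of the inverse
principal submatrices are supermodular in $\Omega$. This covers $b\ge0\ge d$,
and the associated polyhedron is described in \cite{LAGK}. Han, G\'omez and
Pang \cite{HGP} treat convex M-matrix quadratics with indicator variables and a
linear term of arbitrary sign, which covers $d=-b/2$ for symmetric $A$. None of
these results applies to the trust-region model, where $b$ is a tracking error
and $d$ is an unrelated search direction. In that situation the objective of
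\eqref{eq:intro} is in general neither submodular nor supermodular.

We make two contributions. The first is a complete linear description of the
convex hull of the pairs $(p^\Omega,(p^\Omega)^+)$ for every, possibly
nonsymmetric, M-matrix and every right-hand side, together with a separation
algorithm (Theorem~\ref{thm:sweep}). It shows that \eqref{eq:intro} is solvable
in polynomial time for all $b$, $d$ and all $c\ge0$ (Theorem~\ref{thm:opt}).
This contains the four cases above and, to our knowledge, is new even for
$c=0$.

The second is the answer to our question. For M-matrices, everything that the
method of \cite{CDM} requires from its model can be computed in polynomial time
(Theorem~\ref{thm:main}), and Clarke stationarity can be decided exactly. The
hypothesis is sharp in the sense that one pair of positive off-diagonal entries
makes this decision NP-complete (Theorem~\ref{thm:hard}).

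Section~\ref{sec:sweep} develops the separation algorithm for an abstract
switched system. Section~\ref{sec:opt} turns it into optimization algorithms
for M-matrices, which Section~\ref{sec:vi} applies to the control of VIs. The
hardness proof is given in the appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and
$\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces.
Inequalities, $v^+=\max\{v,0\}$ and $v^-=\max\{-v,0\}$ are understood
componentwise. The unit vectors are $e_j$, the vector of ones is $\one$, and
$\one_\Omega$ is the indicator vector of $\Omega$. An \emph{M-matrix} is a
matrix $\kappa(I-W)$ with $\kappa>0$, $W\ge0$ and spectral radius $\rho(W)<1$.
Principal submatrices and Schur complements of M-matrices are M-matrices, and
so are symmetric positive definite matrices with nonpositive off-diagonal
entries \cite{BP}. \emph{Size} means binary encoding length, and
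\emph{polynomial time} refers to rational input. Statements in \cite{CDM} are
numbered as in the arXiv version.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Separation Algorithm for Switched Systems}\label{sec:sweep}

For $\lambda\in[0,1]^m$ and $\Lambda=\diag(\lambda)$, we study the switched
system
\begin{equation}\label{eq:switched}
 p=\Lambda\,(r+Wp)
\end{equation}
under the following condition.

\begin{assumption}[Data]\label{assu:W}
The matrix $W\in\R^{m\times m}$ satisfies $W\ge0$ and $\rho(W)<1$. The vector
$r\in\R^m$ is arbitrary.
\end{assumption}

Since $0\le\Lambda W\le W$, the Neumann series gives
$R_\lambda:=(I-\Lambda W)^{-1}\ge0$, and $\det(I-\Lambda W)>0$ by continuity in
$\lambda$. For $\lambda=\one$ we obtain the comparison principle
\begin{equation}\label{eq:comparison}
 v\le Wv\quad\Longrightarrow\quad v\le0 .
\end{equation}
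We denote the solution of \eqref{eq:switched} by
$p(\lambda)=R_\lambda\Lambda r$ and set
\[
 a(\lambda):=r+Wp(\lambda),\qquad \mu(p):=r+Wp-p ,
\]
so that $p(\lambda)=\Lambda a(\lambda)$. The object of this section is the
polytope
\[
 K:=\conv\bigl\{\bigl(p(\lambda),p(\lambda)^+\bigr):\lambda\in\{0,1\}^m\bigr\}
 \subset\R^m\times\R^m .
\]

\begin{lemma}[Moving one switch]\label{lem:switch}
Let $\lambda$ and $\lambda'=\lambda+\delta e_j$ belong to $[0,1]^m$, and set
$v=R_\lambda e_j\ge0$ and $\gamma=(Wv)_j$. Then $1-\delta\gamma>0$ and
\[
 p(\lambda')=p(\lambda)+\frac{\delta\,a_j(\lambda)}{1-\delta\gamma}\,v .
\]
In particular, no component of $p$ or $a$ increases if
$\delta a_j(\lambda)\le0$, and none decreases if $\delta a_j(\lambda)\ge0$.
\end{lemma}

\begin{proof}
The determinant formula for rank-one updates gives
$1-\delta\gamma=\det(I-\Lambda'W)/\det(I-\Lambda W)>0$. Subtracting the two
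systems \eqref{eq:switched} yields
$p(\lambda')-p(\lambda)=\delta a_j(\lambda')v$. Hence
$a_j(\lambda')=a_j(\lambda)+\delta\gamma a_j(\lambda')$, and the formula
follows.
\end{proof}

The inequalities that describe $K$ are indexed by fractional switch positions
together with a choice of signs.

\begin{definition}[Consistent pairs and cuts]\label{def:cut}
A pair $(\lambda,\sigma)\in[0,1]^m\times\{0,1\}^m$ is \emph{consistent} if
\[
 a_i(\lambda)\ge0\ \text{ whenever }\sigma_i=0,\qquad
 a_i(\lambda)\le0\ \text{ whenever }\sigma_i=1 .
\]
With $\Sigma=\diag(\sigma)$, we associate with it the affine map
\[
 E_{\lambda,\sigma}(p,x):=R_\lambda\bigl[(I-\Lambda)x-\Lambda\Sigma\,\mu(p)\bigr]
\]
and the \emph{cut}
\begin{equation}\tag{C$_{\lambda,\sigma}$}\label{eq:cut}
 x+\mu(p)^+\le a(\lambda)^+ +W E_{\lambda,\sigma}(p,x).
\end{equation}
\end{definition}

Because $\mu^+=\max\{0,\mu\}$, a cut is a system of $2m$ linear inequalities in
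$(p,x)$.

\begin{lemma}[Validity]\label{lem:valid}
Let $(\lambda,\sigma)$ be consistent and $\lambda'\in[0,1]^m$. Then
$(p,x)=(p(\lambda'),p(\lambda')^+)$ satisfies
\begin{equation}\label{eq:kato}
 \bigl(a(\lambda')-a(\lambda)\bigr)^+\le W E_{\lambda,\sigma}(p,x)
\end{equation}
and \eqref{eq:cut}. In particular, every cut holds on $K$.
\end{lemma}

\begin{proof}
Write $a=a(\lambda)$, $a'=a(\lambda')$, $w=p(\lambda)=\Lambda a$,
$\mu=\mu(p)=a'-p$ and $v=(p-w)^+$. From $p_i=\lambda_i'a_i'$ and
$a'-a=W(p-w)$ we get
\begin{equation}\label{eq:basic}
 p^+\le(a')^+,\qquad p^-\le(a')^-,\qquad x+\mu^+=(a')^+,\qquad (a'-a)^+\le Wv .
\end{equation}
If $\sigma_i=0$, then $a_i\ge0$ and therefore
\[
 p_i-w_i\le\lambda_i\bigl((a_i')^+-a_i\bigr)+(1-\lambda_i)p_i^+
 \le\lambda_i(a_i'-a_i)^+ +(1-\lambda_i)p_i^+ .
\]
The last expression is nonnegative, so it also bounds $v_i$. If $\sigma_i=1$,
the same argument with all signs reversed gives
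\[
 (p_i-w_i)^-\le\lambda_i(a_i'-a_i)^- +(1-\lambda_i)p_i^- .
\]
Adding the identity $p_i-w_i=\lambda_i(a_i'-a_i-\mu_i)+(1-\lambda_i)p_i$, we
find
\[
 v_i\le\lambda_i\bigl((a_i'-a_i)^+-\mu_i\bigr)+(1-\lambda_i)p_i^+ .
\]
By \eqref{eq:basic}, the two cases combine to
$v\le\Lambda(Wv-\Sigma\mu)+(I-\Lambda)x$. As $R_\lambda\ge0$, this implies
$v\le E_{\lambda,\sigma}(p,x)$, and \eqref{eq:kato} follows. The cut results
from $x+\mu^+=(a')^+\le a^+ +(a'-a)^+$.
\end{proof}

The next algorithm tries to assemble a given point $(p,x)$ as a convex
combination. It starts from the largest $p(\lambda)$ and moves downwards. The
number $t$ is the weight used so far, and $P$ is the corresponding partial sum.

\begin{algorithm}[Sweep]\label{alg:sweep}
The input is $(p,x)\in\R^m\times\R^m$. Set $\mu=\mu(p)$.
\begin{enumerate}[label=\arabic*:,ref=\arabic*]
\item If one of the inequalities $x\ge0$, $x\ge p$ fails, STOP and return it.
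\item\label{st:init} \emph{Initialization.} Set $\lambda=0$. While there is a
 $j$ with $\lambda_j=0$ and $a_j(\lambda)>0$, set $\lambda_j=1$. Then set
 $\sigma=\one-\lambda$, $t=0$ and $P=0$.
\item\label{st:test} \emph{Test.} If $(p,x)$ violates an inequality of
 \eqref{eq:cut}, STOP and return it.
\item\label{st:move} Define $M=tr+WP-P$ and the slacks
 \[
  s_i=\begin{cases}x_i-P_i,&\sigma_i=0,\\ M_i-\mu_i,&\sigma_i=1.\end{cases}
 \]
 Carry out the first applicable item below, and after (a), (b) or (c) go back
 to Step~\ref{st:test}.
 \begin{enumerate}[label=(\alph*)]
 \item \emph{Sign change.} If there is a $k$ with $\sigma_k=0$ and
  $a_k(\lambda)=0$, set $\sigma_k=1$ and $\lambda_k=0$.
 \item \emph{Switch.} If there is a $j$ with $s_j=0$ and
  $\lambda_j\ne\sigma_j$, choose one, with $0<\lambda_j<1$ if possible. Move
  $\lambda_j$ towards $\sigma_j$ until, for the first time,
  $\lambda_j=\sigma_j$ or $a_k(\lambda)=0$ for some $k$ with $\sigma_k=0$.
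 \item \emph{Advance.} If $t<1$, let $\tau$ be the minimum of $1-t$ and of all
  $s_i/|a_i(\lambda)|$ with $\lambda_i\ne\sigma_i$ and $a_i(\lambda)\ne0$.
  Record $(\tau,p(\lambda))$, and replace $(t,P)$ by
  $(t+\tau,P+\tau p(\lambda))$.
 \item STOP and return the recorded pairs $(\tau_1,p^1),\dots,(\tau_L,p^L)$.
 \end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{remark}[Relation to other methods]
Step~\ref{st:init} is Chandrasekaran's method \cite{Chandra} for the
complementarity problem $p=(r+Wp)^+$. The estimate of $(p-w)^+$ in
Lemma~\ref{lem:valid} is a discrete argument of Kato type. Decomposition into a
chain is the idea behind the Lov\'asz extension \cite{Lovasz}, which is applied
to M-matrices in \cite{LAGK}, and positive and negative parts are treated
separately in \cite{HGP}. Here the chain is formed by the vectors $p^l$. Their
supports need not be nested, since an index may be switched off and later on
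again.
\end{remark}

\subsection{Analysis of the Algorithm}

Let $X$ be the sum of $\tau_l(p^l)^+$ over the pairs recorded so far. The
analysis rests on the following properties, required for all $i$:
\begin{enumerate}[label=(I\arabic*)]
\item $s_i\ge0$;
\item if $\lambda_i<1$, then $P_i=x_i$;
\item if $\lambda_i>0$, then $M_i=\sigma_i\mu_i$;
\item $X_i=P_i$ if $\sigma_i=0$, and $X_i=x_i$ if $\sigma_i=1$.
\end{enumerate}

\begin{lemma}\label{lem:identity}
Let $(\lambda,\sigma)$ be consistent, assume \textup{(I1)--(I3)}, and put
$E=E_{\lambda,\sigma}(p,x)$. Then
\begin{equation}\label{eq:identity}
 P=t\,p(\lambda)+E,\qquad P+M=t\,a(\lambda)+WE .
\end{equation}
Suppose in addition that $(p,x)$ satisfies \eqref{eq:cut}. If $\sigma_k=0$, and
if $a_k(\lambda)=0$ or $t=1$, then $P_k=x_k$ and $M_k\ge\mu_k$.
\end{lemma}

\begin{proof}
Properties (I2) and (I3) state that $(I-\Lambda)P=(I-\Lambda)x$ and
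$\Lambda P=\Lambda(tr+WP-\Sigma\mu)$. Adding them and applying $R_\lambda$
gives the first identity. The second follows from $P+M=tr+WP$.

For $k$ as in the statement we have $a_k(\lambda)^+=t\,a_k(\lambda)$. Thus the
$k$th row of the cut reads $x_k+\mu_k^+\le P_k+M_k$. If $\lambda_k<1$, then
$P_k=x_k$ by (I2). If $\lambda_k=1$, then $M_k=0$ by (I3), so $x_k\le P_k$, and
(I1) forces equality. In both cases $M_k\ge\mu_k^+\ge\mu_k$.
\end{proof}

\begin{lemma}[Invariants]\label{lem:inv}
Whenever Step~\ref{st:test} is reached, $(\lambda,\sigma)$ is consistent and at
most one entry of $\lambda$ is fractional. Whenever Step~\ref{st:move} is
reached, \textup{(I1)--(I4)} hold, and items \textup{(a)--(c)} preserve them.
After the initialization $p(\lambda)$ never increases. In every advance,
$\lambda$ is binary and $\tau>0$.
\end{lemma}

\begin{proof}
\emph{Initialization.} By Lemma~\ref{lem:switch}, $a(\lambda)$ does not
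decrease during Step~\ref{st:init}. At its end, $a_i(\lambda)>0$ if
$\lambda_i=1$ and $a_i(\lambda)\le0$ otherwise, so the pair is consistent. Since
$\Lambda\Sigma=0$, we have
$E:=E_{\lambda,\sigma}(p,x)=R_\lambda(I-\Lambda)x\ge0$. If the first test is
passed, then
\[
 E_i=(WE)_i\ \text{ for }\lambda_i=1,\qquad
 E_i=x_i\le x_i+\mu_i^+\le(WE)_i\ \text{ for }\lambda_i=0 .
\]
Now \eqref{eq:comparison} gives $E=0$. Hence $x_i=0$ and $\mu_i\le0$ whenever
$\lambda_i=0$. Together with $x\ge0$ and $P=M=X=0$, this proves (I1)--(I4).

\emph{Sign change.} Because $a_k(\lambda)=0$, Lemma~\ref{lem:switch} shows that
$p(\lambda)$ and $a(\lambda)$ do not change, and the pair stays consistent.
Lemma~\ref{lem:identity} and (I4) give $X_k=P_k=x_k$ and $M_k\ge\mu_k$. This is
all that (I1)--(I4) require for $\sigma_k=1$ and $\lambda_k=0$.

\emph{Switch.} If $\sigma_j=0$, then $s_j=0$ means $P_j=x_j$, and $\lambda_j>0$
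gives $M_j=0$. If $\sigma_j=1$, then $s_j=0$ means $M_j=\mu_j$, and
$\lambda_j<1$ gives $P_j=x_j$. So the conclusions of both (I2) and (I3) hold at
$j$, and (I1)--(I4) are unaffected by the value of $\lambda_j$. By consistency,
the displacement $\delta$ satisfies $\delta a_j(\lambda)\le0$. Thus
$p(\lambda)$ and $a(\lambda)$ do not increase, and the stopping rule preserves
consistency. Finally, an index with fractional $\lambda_i$ has $s_i=0$ by (I2)
and (I3). It is therefore the one chosen in (b), and no second fractional entry
can arise.

\emph{Advance.} Since (b) does not apply, the last observation shows that
$\lambda$ is binary, and $s_i>0$ whenever $\lambda_i\ne\sigma_i$. Hence
$\tau>0$. The step adds $\tau\lambda_ia_i(\lambda)$ to $P_i$ and
$\tau(1-\lambda_i)a_i(\lambda)$ to $M_i$, which preserves (I2) and (I3). The
slack $s_i$ is unchanged if $\lambda_i=\sigma_i$ and decreases by
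$\tau|a_i(\lambda)|$ otherwise, so (I1) follows from the choice of $\tau$.
Property (I4) persists because $p_i(\lambda)\ge0$ for $\sigma_i=0$ and
$p_i(\lambda)\le0$ for $\sigma_i=1$.
\end{proof}

\begin{theorem}\label{thm:sweep}
Under Assumption~\ref{assu:W},
\[
 K=\bigl\{(p,x): x\ge p^+\text{ and \eqref{eq:cut} holds for all consistent }
 (\lambda,\sigma)\bigr\}.
\]
If $(p,x)\notin K$, Algorithm~\ref{alg:sweep} returns a violated inequality of
this description. If $(p,x)\in K$, it returns a convex combination
\begin{equation}\label{eq:chain}
 (p,x)=\sum_{l=1}^L\tau_l\bigl(p^l,(p^l)^+\bigr),\qquad
 p^1\ge p^2\ge\dots\ge p^L,\qquad L\le2m+1,
\end{equation}
in which each $p^l$ equals $p(\lambda)$ for a binary $\lambda$. The algorithm
needs $O(m^3)$ arithmetic operations and comparisons, and it runs in polynomial
time on rational input.
\end{theorem}

\begin{proof}
\emph{Termination.} There are at most $m$ sign changes. A switch that ends with
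$\lambda_j=\sigma_j$ occurs at most once for each $j$ and each value of
$\sigma_j$. Every other switch is followed by a sign change or by termination.
An advance that ends with $t<1$ turns a positive slack $s_i$ into zero, and
this slack stays zero as long as $\sigma_i$ is unchanged. Thus there are at
most $2m+1$ advances and $O(m)$ steps in total.

\emph{Correctness.} By Lemmas~\ref{lem:valid} and \ref{lem:inv}, any returned
inequality holds on $K$. Suppose instead that the algorithm stops in (d), so
that $t=1$. If $\sigma_k=0$, Lemma~\ref{lem:identity} gives $P_k=x_k$ and
$M_k\ge\mu_k$. If $\sigma_k=1$, then $M_k\ge\mu_k$ by (I1), and $P_k=x_k$ or
$M_k=\mu_k$ by (I2) and (I3). In particular $X=x$ by (I4). The vector $v=p-P$
satisfies
\[
 v-Wv=M-\mu\ge0 ,
\]
so $v\ge0$. For every $k$, either $P_k=x_k\ge p_k$, and then $v_k=0$, or
$M_k=\mu_k$, and then $v_k=(Wv)_k$. Hence $v\le Wv$, and \eqref{eq:comparison}
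yields $v=0$. Together with Lemma~\ref{lem:inv} this proves \eqref{eq:chain},
and thus $(p,x)\in K$. A point satisfying all the listed inequalities must
reach (d), which establishes the description of $K$.

\emph{Complexity.} The vector $\lambda$ changes in one entry at a time, so
$R_\lambda$ can be updated in $O(m^2)$ operations. By Lemma~\ref{lem:switch},
the end point of a switch is found by solving at most $m$ scalar linear
equations. Every step therefore costs $O(m^2)$ operations.

It remains to bound the sizes. A fractional value of $\lambda_j$ is created as
a root of $a_k(\lambda)=0$ while all other entries are binary. By
Lemma~\ref{lem:switch}, applied at $\lambda_j=0$, this is a linear equation for
$\lambda_j$ with coefficients of polynomial size. It is nontrivial, since
$a_k(\lambda)>0$ at the start of the switch. After an advance, either $t=1$, or
$t$ is the root of an equation $s_i=0$. By \eqref{eq:identity}, this is again a
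nontrivial linear equation with coefficients of polynomial size. Hence
$\lambda$ and $t$ have polynomial size throughout, and by \eqref{eq:identity}
so do all other quantities.
\end{proof}

The decomposition \eqref{eq:chain} has a further property. Among all
representations of $(p,x)$, it gives the least weight to nonzero entries, in
every coordinate simultaneously. To make use of this we introduce
\[
 \widehat K:=\conv\bigl\{\bigl(p(\lambda),p(\lambda)^+,z\bigr):
 \lambda,z\in\{0,1\}^m,\ \lambda\le z\bigr\}.
\]

\begin{proposition}\label{prop:support}
Let $(p,x)\in K$, let \eqref{eq:chain} be the output of
Algorithm~\ref{alg:sweep}, and set $\bar z_k=\sum_{l:\,p^l_k\ne0}\tau_l$. Then
$(p,x,z)\in\widehat K$ if and only if $\bar z\le z\le\one$. Moreover, the
separation problem for $\widehat K$ is solvable in polynomial time.
\end{proposition}

\begin{proof}
If $p_k(\lambda)=0$, then setting $\lambda_k=0$ does not change $p(\lambda)$.
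Hence $p^l=p(\lambda^l)$, where $\lambda^l$ is the indicator vector of the
support of $p^l$. The set $\widehat K$ thus contains $(p^l,(p^l)^+,z^l)$
whenever $\lambda^l\le z^l\le\one$. Taking the convex combination of these
boxes proves that $\bar z\le z\le\one$ is sufficient.

For the converse, fix $k$. Let $(p',x')=(p(\lambda'),p(\lambda')^+)$ with
$\lambda'$ binary, and let $\alpha,\beta\in\{0,1\}$ be the truth values of
$p'_k>0$ and $p'_k\ge0$. Then $x'_k=\alpha\,a_k(\lambda')$ and
$x'_k+\mu_k(p')=\beta\,a_k(\lambda')$. For every consistent pair,
\eqref{eq:kato} therefore implies
\begin{align}
 x'_k-\bigl(WE_{\lambda,\sigma}(p',x')\bigr)_k&\le\alpha\,a_k(\lambda),
 \label{eq:alpha}\\
 x'_k+\mu_k(p')-\bigl(WE_{\lambda,\sigma}(p',x')\bigr)_k&\le\beta\,a_k(\lambda).
 \label{eq:beta}
\end{align}
Let $\bar\alpha$ and $\bar\beta$ be the total weights of the terms in
\eqref{eq:chain} with $p^l_k>0$ and $p^l_k\ge0$, respectively. Then
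$\bar z_k=\bar\alpha+1-\bar\beta$.

If $\bar\alpha>0$, take the pair $(\lambda,\sigma)$ of the last advance with
$p_k(\lambda)>0$. It has $\lambda_k=1$, $\sigma_k=0$ and $a_k(\lambda)>0$.
Since the chain decreases, we have $t=\bar\alpha$ and $P_k=x_k$ at the end of
this advance, and $M_k=0$ by (I3). Let $\omega_1$ be the affine function
obtained by dividing the left side of \eqref{eq:alpha} by $a_k(\lambda)$. Then
$\omega_1(p',x')\le\alpha$, and $\omega_1(p,x)=\bar\alpha$ by
\eqref{eq:identity}. If $\bar\alpha=0$, the same holds for $\omega_1=0$.

If $\bar\beta<1$, take the pair of the first advance with $p_k(\lambda)<0$. It
has $\lambda_k=\sigma_k=1$ and $a_k(\lambda)<0$. At the start of this advance,
$t=\bar\beta$, $P_k=x_k$ and $M_k=\mu_k$. Dividing the left side of
\eqref{eq:beta} by $a_k(\lambda)$ gives an affine function with
$\omega_2(p',x')\ge\beta$ and $\omega_2(p,x)=\bar\beta$. If $\bar\beta=1$, take
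$\omega_2=1$.

Since $\alpha+1-\beta\le\lambda'_k$, the inequality
$\omega_1+1-\omega_2\le z_k$ holds on $\widehat K$. At $(p,x)$ its left side
equals $\bar z_k$, which proves necessity. A point outside $\widehat K$ is
separated by Algorithm~\ref{alg:sweep}, by a bound $z_k\le1$, or by one of
these $m$ inequalities, all of which are obtained in polynomial time.
\end{proof}

\subsection{A Two-Dimensional Example}

The following instance shows that exchanging single indices is not enough, and
where the fractional switch positions enter. Let
\[
 W=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\qquad
 r=\begin{pmatrix}12\\-3\end{pmatrix},\qquad
 d=\begin{pmatrix}2\\-7\end{pmatrix}.
\]
The four binary positions give
\[
 \begin{array}{c|cccc}
  \lambda&(0,0)&(1,0)&(0,1)&(1,1)\\\hline
  p(\lambda)&(0,0)&(12,0)&(0,-3)&(14,4)\\
  \dual{d}{p(\lambda)}&0&24&21&0
 \end{array}
\]
Thus $\lambda=(0,1)$ is a strict local maximizer with respect to single
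exchanges, but not a global one. Two decoupled copies, with the directions $d$
and $-d$, give a set function that is neither submodular nor supermodular.

Consider $p=(6,-3/2)$ and $x=(6,0)$, for which $\mu(p)=(21/4,3/2)$. No
$\lambda\in[0,1]^2$ produces this $p$, because $p_2\mu_2(p)<0$, whereas
$p_i(\lambda)\mu_i(p(\lambda))=\lambda_i(1-\lambda_i)a_i(\lambda)^2\ge0$. The
sweep starts at $\lambda=(1,1)$, switches to $(1,0)$ and records $(12,0)$ with
weight $1/2$. The next switch is interrupted at $\lambda=(1/2,0)$, where
$a_2(\lambda)=0$. The second row of the cut at this position,
\[
 x_2+\mu_2(p)^+\le \tfrac14x_1+\tfrac18x_2 ,
\]
holds with equality. After the sign change, the sweep passes through $(0,0)$ to
$(0,1)$ and records $(0,-3)$ with weight $1/2$. The two recorded vectors span
an edge of the convex hull. They are ordered, although their supports are
disjoint.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
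\section{Principal Subsystems of M-Matrices}\label{sec:opt}

Let $A\in\R^{n\times n}$ have invertible principal submatrices, let $b\in\R^n$,
and let $\cF,\cV\subseteq\{1,\dots,n\}$ be disjoint. The indices in $\cF$ are
always free, and those in $\cV$ are variable. We disregard the trivial case
$\cV=\emptyset$. For $\Omega\subseteq\cV$, define $p^\Omega\in\R^n$ by
\begin{equation}\label{eq:pOmega}
 (Ap^\Omega)_i=b_i\quad\text{for }i\in\cF\cup\Omega,\qquad
 p^\Omega_i=0\quad\text{otherwise},
\end{equation}
and set $\cC:=\conv\{p^\Omega:\Omega\subseteq\cV\}$. Let $T:\R^{\cV}\to\R^n$ be
the injective affine map given by
\[
 (Tv)_{\cV}=v,\qquad (Tv)_{\cF}=A_{\cF\cF}^{-1}(b_{\cF}-A_{\cF\cV}v),\qquad
 (Tv)_i=0\ \text{ otherwise}.
\]
Then $p^\Omega=Tp^\Omega_{\cV}$ for every $\Omega$.

\begin{lemma}\label{lem:schur}
If $A$ is an M-matrix, then $T$ is order preserving, and there are $W$ and $r$
satisfying Assumption~\ref{assu:W}, with $m=|\cV|$, such that
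$p^\Omega=Tp(\one_\Omega)$ for all $\Omega\subseteq\cV$. They can be computed
in polynomial time.
\end{lemma}

\begin{proof}
The first claim follows from $A_{\cF\cF}^{-1}\ge0$ and $A_{\cF\cV}\le0$. Set
\[
 \hat A=A_{\cV\cV}-A_{\cV\cF}A_{\cF\cF}^{-1}A_{\cF\cV},\qquad
 \hat b=b_{\cV}-A_{\cV\cF}A_{\cF\cF}^{-1}b_{\cF},\qquad
 \kappa=\max_i\hat A_{ii}.
\]
The Schur complement $\hat A$ is an M-matrix, so $W=I-\hat A/\kappa$ satisfies
Assumption~\ref{assu:W}. With $r=\hat b/\kappa$ we have
$(b-ATv)_{\cV}=\kappa(r+Wv-v)$. Hence $Tv$ solves \eqref{eq:pOmega} exactly
when $v$ solves \eqref{eq:switched} with $\lambda=\one_\Omega$.
\end{proof}

To pass from separation to optimization we use three results of Gr\"otschel,
Lov\'asz and Schrijver \cite{GLS}.
\begin{enumerate}[label=(G\arabic*)]
\item A rational linear function can be minimized exactly, in oracle-polynomial
 time, over a nonempty rational polytope given by an exact separation oracle
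 and a bound on the size of its vertices or of its defining inequalities. Each
 of these two bounds is polynomial in the other and in the dimension
 \cite[Lemma~6.2.4, Theorem~6.4.9]{GLS}.
\item Given a value oracle for a convex $h:\R^n\to\R$ and rational numbers
 $R>\varepsilon>0$, one can find in oracle-polynomial time a rational $d$ with
 $\|d\|\le R+\varepsilon$ and $h(d)\le h(d')+\varepsilon$ for all
 $\|d'\|\le R-\varepsilon$ \cite[Theorem~4.3.13]{GLS}.
\item A rational number with denominator at most $N$ can be recovered in
 polynomial time from an approximation with error below $1/(2N^2)$
 \cite[Section~5.1]{GLS}.
\end{enumerate}

\begin{theorem}\label{thm:opt}
Let $A$ be an M-matrix and let $b$, $\cF$, $\cV$ be arbitrary. The following
problems can be solved exactly in polynomial time.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Given $d\in\R^n$ and $c\in\R^{\cV}$ with $c\ge0$, find
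 $\Omega\subseteq\cV$ minimizing $\dual{d}{p^\Omega}+\sum_{i\in\Omega}c_i$.
\item Given $w\in\R^n$, find its Euclidean projection $\bar p$ onto $\cC$, and
 write $\bar p$ as a convex combination of a chain
 $p^{\Omega_1}\ge\dots\ge p^{\Omega_L}$ with $L\le2|\cV|+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $W$ and $r$ from Lemma~\ref{lem:schur}. By Cramer's rule, the vertices of
$K$, $\widehat K$ and $\cC$ have polynomial size.

(i) By Proposition~\ref{prop:support} and (G1), we can find a minimizer
$(p,x,z)$ of $\dual{d}{Tp}+\dual{c}{z}$ over $\widehat K$. Since $c\ge0$, its
value is the required minimum. Apply Algorithm~\ref{alg:sweep} to $(p,x)$ and
let $\Omega_l$ be the support of $p^l$. The $\tau$-weighted mean of the costs of
the $\Omega_l$ is $\dual{d}{Tp}+\dual{c}{\bar z}$, and $\bar z\le z$. Hence
every $\Omega_l$ is optimal.

(ii) Put $\bar g=\bar p-w$. By (i), the convex function
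\[
 h(d)=\max_{p\in\cC}\dual{p-w}{d}+\tfrac12\|d\|^2
\]
can be evaluated in polynomial time. The projection inequality
$\dual{p-w}{\bar g}\ge\|\bar g\|^2$ for $p\in\cC$ gives
$h(-\bar g)=-\frac12\|\bar g\|^2$. Consequently
\[
 h(d)\ge\dual{\bar g}{d}+\tfrac12\|d\|^2=h(-\bar g)+\tfrac12\|d+\bar g\|^2 .
\]
So (G2), with $R=\|p^\emptyset-w\|_1+1$ and $\varepsilon<1$, determines
$\bar g$ up to an error $\sqrt{2\varepsilon}$. The point $\bar p$ is the
projection of $w$ onto the affine hull of the smallest face of $\cC$ containing
it. That hull is spanned by at most $n+1$ vertices, so the size of $\bar g$ has
an a priori polynomial bound. Therefore (G3) recovers $\bar g$ exactly from an
$\varepsilon$ of polynomial size. Finally, (G1) provides a point of the
nonempty polytope $\{x:(\bar p_{\cV},x)\in K\}$. We apply
Algorithm~\ref{alg:sweep} to $(\bar p_{\cV},x)$ and map the resulting chain by
$T$.
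\end{proof}

\begin{remark}
Without $c\ge0$, problem (i) is NP-hard. Given positive integers
$\gamma_1,\dots,\gamma_k$, use the indices $\cF=\{0\}$ and $\cV=\{1,\dots,k\}$.
Let $A$ have unit diagonal, $A_{0i}=A_{i0}=-1/(2k)$ for $i\in\cV$, and no other
nonzero entries. With $b_0=-\frac12\sum_i\gamma_i$, $b_i=2k\gamma_i$, $d=b$ and
$c_i=-b_i^2$, the cost of $\Omega$ is
\[
 \Bigl(b_0+\sum_{i\in\Omega}\gamma_i\Bigr)^2\Big/
 \Bigl(1-\frac{|\Omega|}{4k^2}\Bigr).
\]
Its minimum vanishes exactly if the \textsc{Partition} instance $\gamma$ is
solvable.
\end{remark}

As symmetry was never used, we also obtain a result on interval linear systems.
For interval M-matrices, the componentwise bounds of the generally nonconvex
solution set are classical \cite{BN} and computable in polynomial time; see
\cite{Hladik}. The next statement extends this from coordinates to all linear
functions.

\begin{corollary}
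Let $\underline A\le\overline A$ be M-matrices and let
$\underline b\le\overline b$. Any linear function can be optimized in
polynomial time over
$\{A^{-1}b:\underline A\le A\le\overline A,\ \underline b\le b\le\overline b\}$.
\end{corollary}

\begin{proof}
Let $D=\overline A-\underline A$. For $\xi=(\xi_{ij})$ with $1\le i\le n$ and
$0\le j\le n$, put $(V\xi)_i=\sum_j\xi_{ij}$ and
$y(\xi)=\overline A^{-1}(\underline b+V\xi)$. Consider
\[
 \xi_{i0}=\lambda_{i0}(\overline b_i-\underline b_i),\qquad
 \xi_{ij}=\lambda_{ij}D_{ij}\,y_j(\xi)\quad(j\ge1).
\]
This is \eqref{eq:switched} with $W=U\overline A^{-1}V\ge0$, where
$(Uy)_{i0}=0$ and $(Uy)_{ij}=D_{ij}y_j$. Since $VU=D$ and
$\underline A=\overline A-D$ is a regular splitting of an M-matrix,
$\rho(W)=\rho(\overline A^{-1}D)<1$; see \cite{BP}. For the solution $\xi$, the
vector $y(\xi)$ solves the system with entries
$\overline A_{ij}-\lambda_{ij}D_{ij}$ and right-hand side
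$\underline b_i+\lambda_{i0}(\overline b_i-\underline b_i)$. It thus runs
through the set in question as the $\lambda_{ij}$ vary in $[0,1]$. By
Lemma~\ref{lem:valid} and Theorem~\ref{thm:sweep}, $(\xi,\xi^+)\in K$ for
fractional $\lambda$ as well. Hence it suffices to optimize over $K$ by (G1)
and to take any term of the decomposition \eqref{eq:chain} of an optimal point.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal Control of Variational Inequalities}\label{sec:vi}

We turn to the problem studied in \cite{CDM},
\begin{equation}\tag{P$_{\mathrm{VI}}$}\label{eq:pvi}
 \min_{y,u\in\R^n}J(y,u)\quad\text{s.t.}\quad
 \dual{Ay}{v-y}+\|v\|_1-\|y\|_1\ge\dual{u}{v-y}\quad\forall\,v\in\R^n ,
\end{equation}
with $J$ continuously differentiable and $A$ symmetric positive definite. The
VI has a unique solution $y=S(u)$. It is characterized by the conditions
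$|q_i|\le1$ and $y_iq_i=|y_i|$ for $q=u-Ay$, and $S$ is Lipschitz continuous
\cite[Proposition~4.1]{CDM}. We write $f(u)=J(S(u),u)$ and
\[
 \cI=\{i:y_i\ne0\},\qquad \cA_s=\{i:|q_i|<1\},\qquad
 \cB=\{i:y_i=0,\ |q_i|=1\}
\]
for the inactive, strongly active and biactive sets.

\subsection{The Subdifferential and the Trust-Region Model}

Fix $u$ and use \eqref{eq:pOmega} with $b=\nabla_yJ(y,u)$. For disjoint $\cF$
and $\cV$, set
\[
 g^\Omega=p^\Omega+\nabla_uJ(y,u),\qquad
 \cD=\conv\{g^\Omega:\Omega\subseteq\cV\},
\]
\[
 \phi(d)=\max_{g\in\cD}\dual{g}{d},\qquad \psi=-\min_{\|d\|\le1}\phi(d).
\]
Two choices of the index sets are of interest.

First let $\cF=\cI$ and $\cV=\cB$. By \cite[Theorem~4.4]{CDM}, the Bouligand
subdifferential $\partial_BS(u)$ consists exactly of the symmetric matrices
representing the maps $b\mapsto p^\Omega$, $\Omega\subseteq\cB$. Null sets may
be ignored when forming the Clarke subdifferential
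\cite[Theorem~2.5.1]{Clarke}, so the chain rule at the points of
differentiability of $S$ gives $\cD=\partial f(u)$. Thus $\phi$ is Clarke's
generalized directional derivative $f^\circ(u;\cdot)$.

Next let $\cP=\cP(u,\Delta)$ be the possibly biactive set of
\cite[Definition~4.9]{CDM}. It contains the indices for which $|y_i|$ and
$1-|q_i|$ are smaller than fixed multiples of the radius $\Delta$. For
$\cF=\cI\setminus\cP$ and $\cV=\cP\setminus\cA_s$, the quantities $\phi$ and
$\psi$ are the model and the stationarity measure of
\cite[Algorithm~4.12]{CDM}. The larger choice $\cV=\cP$, which may also release
strongly active indices that are nearly biactive, is equally admissible below.
Given a symmetric matrix $H$, the method needs $\psi$ and an approximate
solution of
\begin{equation}\label{eq:sub}
 \min_{\|d\|\le\Delta}\ \tilde q(d):=\phi(d)+\tfrac12d^\top Hd ,
\end{equation}
together with its model value. The strongest version of the Cauchy decrease
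condition in \cite{CDM} is
\begin{equation}\label{eq:cauchy}
 -\tilde q(d)\ge\tfrac12\,\psi\,\min\{\Delta,\psi/\|H\|\}.
\end{equation}

The enumeration cannot be shortened by discarding redundant subgradients. The
reason is an ellipsoid identity known from restricted least squares,
cf.~\cite{CL}.

\begin{lemma}
Every $g^\Omega$ is a vertex of $\cD$. For all $b$ outside a finite union of
proper subspaces, $\cD$ has $2^{|\cV|}$ vertices.
\end{lemma}

\begin{proof}
By \eqref{eq:pOmega}, the strictly convex function
$p\mapsto\dual{p}{Ap-b}$ vanishes at every $p^\Omega$. So none of these points
is a convex combination of others different from it. The linear maps
$b\mapsto p^\Omega$ have pairwise different ranges, so any two of them agree
only on a proper subspace.
\end{proof}

\subsection{Computation of the Model without Enumeration}

\begin{theorem}\label{thm:main}
Assume that $A_{ij}\le0$ for all $i\ne j$, and let $\cF$, $\cV$ be disjoint.
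\begin{enumerate}[label=\textup{(\roman*)}]
\item Every element of $\cD$ is a convex combination of a chain
 $g^{\Omega_1}\ge\dots\ge g^{\Omega_L}$ with $L\le2|\cV|+1$. The end points of
 every edge of $\cD$ are ordered componentwise.
\end{enumerate}
Given $A$, $\nabla J(y,u)$, $\cF$, $\cV$, $\Delta$ and $H$, the following can
be computed in polynomial time:
\begin{enumerate}[label=\textup{(\roman*)},start=2]
\item for any given $d$, the value $\phi(d)$ and a set $\Omega$ attaining it;
\item the element $\bar g$ of minimal norm in $\cD$, a chain representing it,
 and $\psi^2=\|\bar g\|^2$;
\item up to the extraction of the square root of $\psi^2$, a step with
 $\|d\|\le\Delta$ that satisfies \eqref{eq:cauchy}, and its model value;
\item if $H$ is positive semidefinite, a feasible $\varepsilon$-optimal
 solution of \eqref{eq:sub}, the time being polynomial in $\log(1/\varepsilon)$
 as well.
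\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $A$ is an M-matrix, and $\cD$ is a translate of $\cC$. The first
claim in (i) follows from Theorem~\ref{thm:sweep} and Lemma~\ref{lem:schur}.
Given an edge, choose a point on it that differs from all $g^\Omega$. The
members of its chain lie on the edge, and at least two of them are different.
Their difference is a nonnegative vector parallel to the edge.

Items (ii) and (iii) are Theorem~\ref{thm:opt} with $c=0$ and with
$w=-\nabla_uJ(y,u)$, respectively. The identity $\psi=\|\bar g\|$ follows from
$\phi(d)\ge\dual{\bar g}{d}$ and $\phi(-\bar g)=-\|\bar g\|^2$.

For (iv), take $d=0$ if $\psi=0$. Otherwise take $d=-\tau\bar g$, where $\tau$
is the largest number with $\tau\psi\le\Delta$ and
$\tau\,\bar g^\top H\bar g\le\psi^2$. Then $\tau\ge\min\{\Delta/\psi,1/\|H\|\}$
and
\[
 -\tilde q(d)=\tau\psi^2-\tfrac12\tau^2\,\bar g^\top H\bar g
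 \ge\tfrac12\tau\psi^2 ,
\]
which is \eqref{eq:cauchy}.

In (v), the function $\tilde q$ is convex and can be evaluated by (ii). On the
ball of radius $\Delta+1$ it has a computable Lipschitz constant $\Gamma\ge1$
of polynomial size. Apply (G2) with $R=\Delta$ and tolerance
$\varepsilon'=\min\{1,\Delta/2,\varepsilon/(3\Gamma)\}$, and multiply the
result by $\Delta/(\Delta+\varepsilon')$. This gives a feasible point whose
error is at most $(2\Gamma+1)\varepsilon'\le\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:clarke}
If $A_{ij}\le0$ for $i\ne j$ and $J$ is a quadratic polynomial, then
$f^\circ(u;d)$ and $\dist(0,\partial f(u))^2$ can be computed exactly in
polynomial time. In particular, Clarke stationarity for \eqref{eq:pvi} is
decidable in polynomial time.
\end{corollary}

\begin{proof}
The state $S(u)$ minimizes $\frac12y^\top Ay-u^\top y+\|y\|_1$. This is a
convex quadratic program, which can be solved exactly in polynomial time
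\cite{KTK}. Now apply Theorem~\ref{thm:main} with $\cF=\cI$ and $\cV=\cB$.
\end{proof}

\begin{remark}
Items (ii)--(v) and Corollary~\ref{cor:clarke} also hold if $ZAZ$ has
nonpositive off-diagonal entries for some diagonal matrix $Z$ with entries
$\pm1$. Indeed, $Zp^\Omega$ solves \eqref{eq:pOmega} for the data $(ZAZ,Zb)$.
This includes every positive definite matrix whose graph is a forest.
\end{remark}

In general, however, the sign hypothesis cannot be relaxed even in one
position. The proof of this fact is a perturbation argument, which we give in
Appendix~\ref{sec:app}.

\begin{theorem}\label{thm:hard}
Let $J(y,u)=\frac12\|y-z_d\|^2+\frac12\|u-u_d\|^2$. Given $A$, $z_d$, $u_d$ and
$u$, deciding whether $0\in\partial f(u)$ is NP-complete. This remains true if
$\|A-I\|_\infty\le1/60$ and exactly one pair $A_{ij}=A_{ji}$ of off-diagonal
entries is positive.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
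\section{Conclusions}

For M-matrices, the exponentially many adjoint states in the model of
\cite{CDM} span a polytope over which one can optimize exactly in polynomial
time. The reason is that each of its points is a mean of a short decreasing
chain of adjoint states. Once the mean of the positive parts is prescribed as
well, a single sweep finds such a chain or a violated inequality. The same
chain has the smallest possible support weights, which extends the result to
shape optimization with a volume penalty.

These are worst-case statements about the cost of one trust-region iteration.
They do not bound the number of iterations, and we have not tested the method
numerically. The sweep is elementary and can serve as a cut generator, but the
polynomial bounds for optimization rely on the ellipsoid method. We leave open
whether \eqref{eq:intro} admits a combinatorial algorithm or a linear program
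of polynomial size.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof of Theorem~\ref{thm:hard}}\label{sec:app}

The state can be computed as in Corollary~\ref{cor:clarke}. By Carath\'eodory's
theorem, $0\in\partial f(u)$ is certified by at most $n+1$ subsets of $\cB$,
and the certificate is checked by linear programming. So the problem is in NP.

We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}: given
positive integers $\gamma_1,\dots,\gamma_k$ with $k\ge3$, is there an
$s\in\{\pm1\}^k$ with $\dual{\gamma}{s}=0$? Put
\[
 C=\sum_i\gamma_i\ge3,\qquad \hat\gamma=\frac{\gamma}{C},\qquad
 \delta=\frac1{8C^2},\qquad \varepsilon=\frac1{40kC}.
\]

\emph{The matrix.} Let $n=2k+2$, and write vectors as
$(\xi,\eta_1,\eta_2,\zeta)$ with $\xi,\zeta\in\R^k$. Let $\cF$ consist of the
indices of $\eta_1$ and $\eta_2$, and $\cV$ of all others. Define
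\[
 N(\xi,\eta_1,\eta_2,\zeta)
 =\bigl(0,\ \dual{\hat\gamma}{\xi},\ -\eta_1,\ 2\xi+\eta_2\one\bigr),\qquad
 \beta=(2\cdot\one,\,-1,\,0,\,-2\cdot\one),
\]
\[
 D=\diag(I_k,\varepsilon,\varepsilon^2,\varepsilon^3I_k),\qquad
 B=DND^{-1},\qquad A=I-B-B^\top,\qquad b=D\beta .
\]
The matrix $N$ is strictly lower block triangular with $\|N\|_\infty=3$ and
$\|N^\top\|_\infty\le k$. Hence $\|A-I\|_\infty\le(3+k)\varepsilon\le1/60$, and
$A$ is positive definite. Its only positive off-diagonal entries are the two
that couple $\eta_1$ and $\eta_2$.

\emph{The control problem.} Let $\theta=(\one,(1-2\delta)\one)\in\R^{\cV}$ and
$\bar p=T(D_{\cV\cV}\theta)$. Set
\[
 y=\one_{\cF},\qquad u=Ay+\one,\qquad z_d=y-b,\qquad u_d=u+\bar p .
\]
All data are computable in polynomial time. We have $S(u)=y$ with $q=\one$, so
$\cI=\cF$, $\cB=\cV$ and $\partial f(u)=\cC-\bar p$. Put
$v^\Omega=D^{-1}p^\Omega$. As $T$ is affine and injective,
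\[
 0\in\partial f(u)\quad\Longleftrightarrow\quad
 \theta\in Q:=\conv\{v^\Omega_{\cV}:\Omega\subseteq\cV\}.
\]

\emph{Comparison with a triangular system.} Let
$\Lambda=\diag(\one_{\cF\cup\Omega})$ and $Y=D^{-2}N^\top D^2$. Then
$\|Y\|_\infty\le k\varepsilon^2$ and
$v^\Omega=\Lambda(\beta+Nv^\Omega+Yv^\Omega)$. Let $w^\Omega$ solve
$w^\Omega=\Lambda(\beta+Nw^\Omega)$. By forward substitution, the vectors
$w^\Omega$ are exactly those of the form
\begin{equation}\label{eq:ideal}
 \xi=\one+s,\qquad \eta_1=-\eta_2=\ell:=\dual{\hat\gamma}{s},\qquad
 \zeta_i\in\{0,\,2s_i-\ell\},\qquad s\in\{\pm1\}^k .
\end{equation}
In particular $|\ell|\le1$ and $\|w^\Omega\|_\infty\le3$. Since
$(\Lambda N)^4=0$, we have $\|(I-\Lambda N)^{-1}\|_\infty\le1+3+9+27=40$. Thus
\[
 \|v^\Omega-w^\Omega\|_\infty\le40k\varepsilon^2\|v^\Omega\|_\infty
 \le\frac\delta4\bigl(3+\|v^\Omega-w^\Omega\|_\infty\bigr),
\]
and so $\|v^\Omega-w^\Omega\|_\infty\le\delta$. With
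$Q_0=\conv\{w^\Omega_{\cV}:\Omega\subseteq\cV\}$, it follows that
\begin{equation}\label{eq:hausdorff}
 \Bigl|\max_{v\in Q}\dual{h}{v}-\max_{v\in Q_0}\dual{h}{v}\Bigr|
 \le\delta\|h\|_1\qquad\forall\,h\in\R^{\cV}.
\end{equation}

\emph{Solvable instances.} Choosing $\zeta=0$ in \eqref{eq:ideal} shows that
$Q_0$ contains $[0,2]^k\times\{0\}$. If $\dual{\gamma}{s}=0$, then averaging
over $s$ and $-s$ shows that it also contains $\{\one\}\times[-1,1]^k$.
Combining the two sets with the weights $\delta$ and $1-\delta$, we obtain
\[
 Q_0\supseteq[1-\delta,1+\delta]^k\times[-1+\delta,1-\delta]^k
 \supseteq\theta+[-\delta,\delta]^{2k}.
\]
By \eqref{eq:hausdorff}, $\max_{v\in Q}\dual{h}{v}\ge\dual{h}{\theta}$ for all
$h$. Hence $\theta\in Q$.

\emph{Unsolvable instances.} Now $|\ell|\ge1/C$ for every $s$. Consider
$\varphi(\xi,\zeta)=\dual{\hat\gamma}{\zeta}-\frac12\dual{\hat\gamma}{\xi-\one}$.
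The number $2s_i-\ell$ has the sign of $s_i$, and the $\hat\gamma_i$ with
$s_i=1$ sum to $(1+\ell)/2$. At the points \eqref{eq:ideal} we therefore have
\[
 \varphi\le\frac{(1+\ell)(2-\ell)}2-\frac\ell2=1-\frac{\ell^2}2\le1-4\delta .
\]
The gradient of $\varphi$ has $1$-norm $3/2$, so \eqref{eq:hausdorff} gives
$\varphi\le1-\frac52\delta$ on $Q$. Since $\varphi(\theta)=1-2\delta$, we
conclude that $\theta\notin Q$. \qed

\end{document}
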